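# Inverse Bin-Packing Number Problems under $L_p$-Norms with $p>1$: An Additive Approximation Scheme and Nearly Matching ETH Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The inverse bin-packing number problem, IBPN, asks for the smallest change to $n$ positive integer item sizes that lets the items fit into $K$ bins of capacity $B$. Let the change be measured in the $L_p$-norm, and let $1/p+1/q=1$. For every fixed rational $p>1$, and for $p=\infty$, we give a deterministic algorithm whose additive error is at most $\varepsilon B$, however large $n$ and $K$ are. Its running time is $2^{\varepsilon^{-q}\log^{O(1)}(1/\varepsilon)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), the exponent $q$ cannot be lowered. For $p=1$, ETH excludes such a scheme with running time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial.

Keywords: Inverse Optimization, Bin-Packing Problem, Additive Approximation, Hardness, Lattices

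## 1. INTRODUCTION

When the available bins cannot hold a list of items, one remedy is to trim the items, and one would like to trim as little as possible. Approximation algorithms usually waste a little in every bin, so their total error grows with the number of bins. We ask whether the error over all bins together can be kept below an arbitrarily small fraction of one bin.

The question belongs to inverse optimization, surveyed by Heuberger (2004). Chung (2012) formulated it as the *inverse bin-packing number problem*, IBPN. An instance $I$ consists of positive integer sizes $w=(w_1,\dots,w_n)$ and $K$ bins of integer capacity $B$. A solution is a positive integer vector $w'$ that can be packed into these bins, and its value is $\|w-w'\|_p$. We assume $n\le KB$, so that a solution exists, and denote the optimal value by $\beta$. The *error* of a solution is its value minus $\beta$. Chung proved NP-hardness for $p\in\{1,2,\dots,\infty\}$. For $p=1$, the same paper excludes a constant error and sketches an algorithm with an input-dependent error. Chung and Park (2015) continued this study.

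Other guarantees come from scheduling. For $p=1$, the scheme of Alon *et al.* (1998) gives error $\varepsilon KB$. Dual approximation (Hochbaum and Shmoys, 1987; Jansen *et al.*, 2020) overloads each bin by at most $\varepsilon B$. This essentially settles $p=\infty$, but for finite $p$ the overloads accumulate to $\varepsilon BK^{1/p}$. The additive schemes of Buchem *et al.* (2021) and Jansen *et al.* (2026) also bound the error bin by bin. For ordinary bin packing, Hoberg and Rothvoss (2017) use logarithmically many extra bins, and a constant number of extra bins is NP-hard to achieve (OpenAI, 2026; Doron-Arad, 2026). We know of no earlier polynomial-time algorithm for IBPN with finite $p$ and error $O(B)$.

Throughout, $p$ is fixed, $1/p+1/q=1$, logarithms are binary, and hidden constants may depend on $p$. Our main result, Proposition 2, is that for rational $p>1$ or $p=\infty$, a solution of value at most
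$$\beta+\varepsilon B$$
can be found in time $2^{\varepsilon^{-q}\log^{O(1)}(1/\varepsilon)}|I|^{O(1)}$. The exponent $q$ is optimal under ETH. For these $p$, again under ETH, the best error achievable in polynomial time is $B(\log n)^{-1/q\pm o(1)}$. For $p=1$ we prove lower bounds only.

Section 2 contains the lower bounds, Section 3 the approximation scheme, and Section 4 the remaining questions.

## 2. HARDNESS RESULTS OF IBPN

We start from the quasilinear PCP theorem (Dinur, 2007), combined with the degree reduction of Papadimitriou and Yannakakis (1991). There are constants $\gamma>0$ and $D\ge3$ with the following property. A 3-SAT formula with $N_0$ clauses can be transformed in polynomial time into a *gap formula* with $N$ clauses, where $N_0\le N\le N_0\log^{O(1)}N_0$. Each clause has one to three distinct variables, and each variable occurs in at most $D$ clauses. If the original formula is satisfiable, so is the gap formula. Otherwise every assignment violates at least $\gamma N$ clauses. Under ETH, these cases cannot be distinguished in time $2^{O(N^{1-\eta})}$ for any $\eta>0$ (Impagliazzo *et al.*, 2001).

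Our reduction follows the approach of Chen *et al.* (2014) for the makespan and, more closely, of Chen *et al.* (2021). The latter obtain gap instances with numbers of almost linear size from sets in the style of Behrend (1946) and chains of linking jobs. We give a short variant with an explicit size bound, based on the orientation gadget of Ebenlendr *et al.* (2014). The *excess* of an assignment of items to bins is the sum over the bins of $\max\{0,\text{load}-B\}$.

**Lemma 1:** *A gap formula can be transformed in polynomial time into an IBPN instance with $n\ge N$ and $n,B\le N2^{O(\sqrt{\log N})}$, such that the following holds. If the formula is satisfiable, then $\beta=0$. Otherwise every assignment has excess at least $\gamma N/(4D)$.*

**Proof:** *The graph.* Take a vertex of capacity $D$ for every literal, and a vertex of capacity $|C|-1$ for every clause $C$. Join opposite literals by an edge of weight $D$, and join each clause to its literals by edges of weight 1. All degrees are at most $\Delta=D+1$. Below we subdivide each edge into a path. The edges of the path keep the original weight, and its inner vertices have that weight as capacity. An *orientation* gives each edge to one of its ends. A vertex is *overloaded* if it receives more weight than its capacity.

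A satisfying assignment yields an orientation with no overloaded vertex: direct each variable path toward its false literal, one path of each clause toward a true literal, and all other paths toward their clauses.

Conversely, given an orientation, set a variable to false exactly when its positive literal receives the adjacent edge of the variable path. Consider a clause with no overloaded vertex on its own paths or on the paths of its variables. One of its paths is directed entirely toward a literal. The variable path is then directed entirely away from that literal, so the literal is true. Hence an orientation with $r$ overloaded vertices gives an assignment violating at most $Dr$ clauses.

*The subdivision.* Choose $d=\sqrt{\log N}+O(1)$ and $\ell=2^d$ so that the original vertices can be placed at distinct points of $\{0,\dots,\ell-1\}^d$. Then $\ell^d\le N2^{O(d)}$. Split the edges into $2\Delta$ matchings, and view each matching as a permutation of the grid.

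Every permutation of the grid can be factored in polynomial time into $2d-1$ permutations, each changing only one specified coordinate (Beneš, 1965). Follow one end of each edge through these factors by unit steps, and subdivide the edge along the resulting walk. During one factor, a point is visited only by the at most $\ell$ walks starting on its line. We obtain a graph $G$ with positions $\phi(u)$ in the grid, such that adjacent vertices are at distance 1 and each point carries $2^{O(d)}$ vertices.

*The codes.* For an edge $e$ of $G$, let $\phi(e)$ be the position of one of its ends. Greedily choose positive integer colors $\chi(e)\le2^{O(d)}$ so that distinct edges whose positions are within Euclidean distance $2\sqrt\Delta$ have different colors. This is possible because a ball of that radius contains $d^{O(1)}$ grid points. Let $\mathrm{code}(e)$ be the mixed-radix integer with digits
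$$1,\ \phi(e)_1,\dots,\phi(e)_d,\ \|\phi(e)\|_2^2,\ \chi(e),\chi(e)^2,\dots,\chi(e)^\Delta .$$
The digit 1 is the most significant. Every other position has radix one more than $\Delta$ times its largest digit. Thus the codes are at most $N2^{O(d)}$, and adding at most $\Delta$ of them produces no carry.

Let $S(u)$ be the sum of the codes of the edges at $u$. We claim that no other multiset $X$ of edges has code sum $S(u)$. The leading digit forces $|X|\le\deg u$, so there are no carries and all digit sums agree. These sums determine $\sum_{e\in X}\|\phi(e)-\phi(u)\|_2^2$, which is therefore at most $\Delta$. So all edges of $X$ lie within distance $\sqrt\Delta$ of $\phi(u)$, where an edge is identified by its color. By Newton's identities, the power sums determine the multiset of colors. The claim follows.

*The items.* An item with *high part* $a$ and *low part* $b$ has size $(D+1)a+b$. Put
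$$B'=2\max_uS(u)+1,\qquad B=(D+1)B'+D,\qquad K=|V(G)|.$$
Each edge $e$ gives two items with high part $\mathrm{code}(e)$, whose low parts are 0 and the weight of $e$. Each vertex $u$ gives an item with high part $B'-S(u)$ and low part $D$ minus the capacity of $u$. An orientation with no overloaded vertex gives a packing: the bin of $u$ takes the item of $u$ and one item of each edge at $u$, the heavier one exactly when $u$ receives that edge.

Now take an assignment of excess $R$, and let $a_j$ be the sum of the high parts in bin $j$. If $a_j>B'$, the bin has excess at least $a_j-B'$. Since $\sum_ja_j=KB'$, at most $2R$ bins have $a_j\ne B'$. A bin with $r\ge2$ vertex items has $a_j-B'\ge r-1$, so these bins contain at most $3R$ vertex items in total. Every other bin contains at most one vertex item, and at most $R$ bins overflow.

Call $u$ *sound* if its item lies in a bin that has $a_j=B'$ and does not overflow. At most $4R$ vertices are unsound. By the claim, the bin of a sound vertex $u$ contains exactly one item of each edge at $u$, and their low parts sum to at most the capacity of $u$. Give each edge to an unsound end if it has one, and otherwise to the end holding its heavier item. No sound vertex is overloaded. If the formula is unsatisfiable, it follows that $4DR\ge\gamma N$. ∎

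**Proposition 1:** *Fix $p\in[1,\infty]$ and $\delta>0$, with $1/q=0$ when $p=1$.*

*(a) For some constant $C$, it is NP-hard to distinguish $\beta=0$ from $\beta>Bn^{-1/q}2^{-C\sqrt{\log n}}$.*

*(b) Assume ETH. For $p>1$, no scheme achieves error $\varepsilon B$ in time $2^{O(\varepsilon^{-q+\delta})}|I|^{O(1)}$. For $p=1$ and some $c>0$, none does so in time $2^{O(\varepsilon^{-c\log(1/\varepsilon)})}|I|^{O(1)}$.*

*(c) Assume ETH. No polynomial-time algorithm has error $O(B(\log n)^{-1/q-\delta})$.*

**Proof:** With the original sizes, a packing of $w'$ has excess at most $\|w-w'\|_1$. A nonzero integer vector $v$ satisfies $\|v\|_p\ge\|v\|_1^{1/p}$. So in the unsatisfiable case of Lemma 1, for a suitable constant $C$,
$$\beta\ge\Big(\frac{\gamma N}{4D}\Big)^{1/p}>BN^{-1/q}2^{-C\sqrt{\log N}}.\tag{1}$$
Since $n\ge N$, this proves (a).

For (b), let $\varepsilon$ be the largest power of two not exceeding $N^{-1/q}2^{-C\sqrt{\log N}}$. A solution with error $\varepsilon B$ decides the gap formula. Both running times are then $2^{O(N^{1-\eta})}$ for some $\eta>0$, provided $c$ is small enough.

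For (c), add $2^{\lceil N^{1-\eta}\rceil}$ items of size $B$ and equally many bins, where $\eta>0$ satisfies $(1-\eta)(1/q+\delta)>1/q$. A satisfiable formula still gives $\beta=0$. Suppose the formula is unsatisfiable. A solution that puts two new items together has value at least $B/2$. In any other solution, each bin with a new item is trimmed by at least the total original size of the old items in it. Moving these old items to the remaining $K$ bins gives an assignment of the old instance with excess at most $\|w-w'\|_1$. The bound (1) therefore applies to this solution.

In both cases the value is at least $BN^{-1/q-o(1)}$, which exceeds the assumed error for large $N$. The algorithm would thus decide the gap formula in time $2^{O(N^{1-\eta})}$. ∎

## 3. APPROXIMATION RESULTS OF IBPN

In this section $p>1$ is rational or infinite, and $0<\varepsilon\le1/2$ is rational. We may assume $K\le n$.

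We may also assume $B\le4n/\varepsilon$. If this fails, put $\sigma=\lfloor\varepsilon B/(2n)\rfloor$ and pass to the sizes $\lceil w_i/\sigma\rceil$ and the capacity $\bar B=\lfloor B/\sigma\rfloor\in[n,4n/\varepsilon]$. Scaling an optimal solution in the same way overloads a bin with $r$ items by at most $r$ units. These units can be removed while keeping the sizes positive, so the new optimum is at most $\beta/\sigma+2n$. A solution $v$ of the new instance gives the solution $(\min\{w_i,\sigma v_i\})_i$ of the old one, with at most $\sigma$ times its value. Thus error $\varepsilon\bar B$ becomes error at most $2\varepsilon B$, and constant factors can be absorbed by rescaling $\varepsilon$.

Let $\kappa$ be an integer exceeding a sufficiently large constant; it will be chosen at the end. Put $g=2^\kappa$ and $m=\max\{\kappa,\lceil\log B\rceil\}$. Let $\rho$ be the power of two with $\kappa^3\le\rho<2\kappa^3$. The integers $\kappa,\dots,m$ are called *levels*.

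We describe packings by one linear system per level. It will suffice to satisfy the coarsest system exactly and the others approximately. The main task is to do this with only about $g$ integer variables, although the coarsest system has many more than $g$ distinct columns.

### 3.1 Packings as Forests

We group the items of each bin recursively. Related groupings are used by Hoberg and Rothvoss (2017) and Jansen *et al.* (2020).

A *node type* is an integer tuple $(t,s,s_1,s_2)$ with
$$0\le t\le m,\qquad s\ge1,\qquad0\le s_1,s_2\le B/2^{t+1},\qquad s+s_1+s_2\le B/2^t.$$
A node of this type has *depth* $t$ and is an *offer* of class $t$ and size $s+s_1+s_2$. It makes a *request* of class $*$ and size $s$. For each $s_i>0$, it also makes a request of class $t+1$ and size $s_i$. The items are the offers of class $*$. A vector $x$ indexed by node types records the number of nodes of each type.

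The *$k$-cells* are the intervals $((j-1)B/2^k,\,jB/2^k]$ for $1\le j\le2^k$. For each level $k$, define a matrix $A_k$ so that $A_kx$ lists:

- the number of nodes of depth 0;
- for each $k$-cell, the number of requests of class $*$ with size in that cell;
- for each class $1\le t\le k$ and each $k$-cell in $(0,B/2^t]$, the number of requests minus the number of offers of that class in that cell.

The matrix $A_k$ has $2^{k+1}$ rows, and its columns have $L_1$-norm at most 4. Each of its rows is a sum of rows of $A_{k+1}$, if $k<m$.

For a possibly fractional size histogram $h=(h_1,\dots,h_B)$, let $b_k(h)$ be the corresponding right-hand side. Its entries are $K$, the mass of $h$ in each $k$-cell, and zeros.

**Lemma 2:** *Let $v\in\{1,\dots,B\}^n$ have histogram $h$.*

*(a) If $v$ can be packed, then some integer $x\ge0$ satisfies $A_kx=b_k(h)$ at all levels.*

*(b) Suppose $\sum_iv_i\le KB$ and $\mu\ge1$. Let $x\ge0$ be an integer vector with $A_\kappa x=b_\kappa(h)$ and $\|A_kx-b_k(h)\|_1\le\mu2^k$ at all levels. Then a solution $w'$ with $\|v-w'\|_p=O(\mu\kappa g^{-1/q}B)$, together with a packing, can be found in time polynomial in $n$, $B$ and $g$.*

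**Proof:** (a) Since $K\le n$, we may take all bins to be nonempty. Treat each bin as a list at depth 0. Given a nonempty list of total size $S\le B/2^t$ at depth $t$, select the first item at which the running total exceeds $S/2$. Let $s$ be its size, and let $s_1,s_2\le S/2$ be the totals before and after it. Create the node $(t,s,s_1,s_2)$ and recurse on the nonempty sublists at depth $t+1$. Every request is met exactly, and the depth never exceeds $\log B$.

(b) There are $n$ nodes, because each requests one item and level $\kappa$ is exact. For $k=m,m-1,\dots,\kappa$, match as many unmatched offers as possible to unmatched requests of the same class in the same $k$-cell. Do this for the classes $*,1,\dots,k$.

The cells are nested, so after stage $k$ at most $\mu2^k$ offers of these classes are unmatched. After stage $\kappa$, no offer of the classes $*,1,\dots,\kappa$ is unmatched.

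Consider the offers of classes other than 0. The *defect* of a matched offer is the amount, if any, by which it exceeds its request. The defect of an offer that is never matched is its size. Matches made at stage $m$ have no defect, since an $m$-cell contains at most one integer. An offer of positive defect is therefore of one of two kinds, for some $k>\kappa$: it is matched at stage $k-1$, or it has class $k$ and is never matched. Charge it to this $k$. At most $\mu2^k$ offers are charged to $k$. They belong to at most $k+1$ classes, and their defects are at most $2B/2^k$.

Make each matched offer a child of the node that issued its request. This gives a forest. Process the items first, and then the nodes of positive depth in decreasing order of depth. For each offer, remove as many units as its defect from the items at or below it, or remove everything if less remains.

By induction, the items at or below a processed offer have total size at most that of its request, and total size zero if it is unmatched. Hence the $K$ trees rooted at depth 0 fit into $K$ bins, and all other items have size zero.

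Distinct offers of one class have disjoint sets of items below them. So the removals due to one class and one $k$ have $L_p$-norm at most
$$(\mu2^k)^{1/p}\cdot2B/2^k\le2\mu B2^{-k/q}.$$
By the triangle inequality, the total change is at most
$$\sum_{k>\kappa}2(k+1)\mu B2^{-k/q}=O(\mu\kappa g^{-1/q}B).\tag{2}$$

Finally, raise every zero size to 1. This does not increase the change. The total size is still at most $\sum_iv_i\le KB$, so these unit items fit into the free space. ∎

### 3.2 A Reserve of Nodes

We will correct rounding errors by adding and deleting nodes from a small reserve. A reserve that represents a rounding error exactly also appears in recent work on bounded integer programming (Chen *et al.*, 2026). To create ours, we use the pigeonhole exchange of Eisenbrand and Shmonin (2006) and the bound
$$\#\{u\in\mathbb Z^r:\|u\|_1\le S\}\le2^r\binom{S+r}{r}\le\big(6(1+S/r)\big)^r.\tag{3}$$

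**Lemma 3:** *For every integer $x\ge0$ there are integer vectors $x^0,x^1\ge0$ such that $x^0$ has at most $16g\log\rho$ nonzero entries and $x^*=x^0+\rho x^1$ satisfies*
$$A_\kappa x^*=A_\kappa x,\qquad\|A_k(x^*-x)\|_1\le64\rho2^k\quad\text{at all levels}.$$

**Proof:** Let $r=2^{k+1}$. By (3), any $8r$ columns of $A_k$ have at most $198^r<2^{8r}$ distinct subset sums. They therefore support a nonzero kernel vector with entries in $\{-1,0,1\}$.

For $k=m,\dots,\kappa$, as long as $x$ has at least $16\cdot2^k$ odd entries, add such a kernel vector supported on odd entries. The changed entries become even and stay nonnegative. The vector $A_kx$ is unchanged through stage $k$. Afterwards fewer than $16\cdot2^k$ entries change, each by 1, so $A_kx$ changes by at most $64\cdot2^k$ in $L_1$-norm.

The result is $2x'$ plus a 0–1 vector with fewer than $16g$ ones. Repeat the procedure on $x'$, for $\log\rho$ rounds in all. The errors of the rounds are multiplied by $1,2,\dots,\rho/2$, which gives the bound. ∎

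We use three known facts. Here $|\cdot|$ denotes the Euclidean norm.

- **(F1)** For a lattice $\Lambda$ and $c>0$, the sum of $e^{-c|z|^2}$ over a translate of $\Lambda$ is at most the sum over $\Lambda$. This follows from Poisson summation.
- **(F2)** Suppose $\Lambda$ has rank at most $d$ and all its sublattices have determinant at least 1. Then $\sum_{z\in\Lambda}e^{-\pi\tau^2|z|^2}\le3/2$ for $\tau\ge10(\log d+2)$. This is the reverse Minkowski theorem (Regev and Stephens-Davidowitz, 2024).
- **(F3)** Given $v_1,\dots,v_r\in\mathbb R^d$ with $|v_i|\le1$ and $\theta\in[0,1]^r$, some $\theta'\in\{0,1\}^r$ satisfies $\|\sum_i(\theta_i-\theta'_i)v_i\|_\infty=O(\sqrt{\log2d})$ (Banaszczyk, 1998, combined with Lovász *et al.*, 1986).

The next lemma combines (F2) with the standard choice of a densest sublattice and the smoothing argument of Micciancio and Regev (2007).

**Lemma 4:** *Let $\Lambda\subseteq\mathbb Z^d$ be a lattice, where $d\le\kappa g$. There is a subspace $V$ spanned by vectors of $\Lambda$ such that, with $\Pi$ the orthogonal projection onto $V^\perp$:*

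*(a) $\sum_{u\in\Pi\Lambda}2^{-|u|^2/2}\le3/2$;*

*(b) every point of $V$ is within $L_\infty$-distance $O(\kappa^{5/2})$ of $\Lambda\cap V$.*

**Proof:** Put $\tau=10(\log(\kappa g)+2)$ and $\alpha=4\tau$. Choose a sublattice $\Lambda'$ minimizing $\det\Lambda'/\alpha^{\operatorname{rank}\Lambda'}$, where $\det\{0\}=1$. The minimum exists because squared determinants are positive integers. Let $V$ be the span of $\Lambda'$. By minimality, $\Lambda'=\Lambda\cap V$.

A rank-$r$ sublattice of $\Pi\Lambda$, with preimage $\Lambda''$ in $\Lambda$, has determinant $\det\Lambda''/\det\Lambda'\ge\alpha^r$. Applying (F2) to $\Pi\Lambda/\alpha$ gives (a), since $\pi/16<(\ln2)/2$.

A primitive rank-$r$ sublattice $W$ of the dual lattice $(\Lambda')^*$ has determinant $\det(\Lambda'\cap W^\perp)/\det\Lambda'\ge\alpha^{-r}$. So (F2) applies to $\alpha(\Lambda')^*$. With $s=\alpha\tau=O(\kappa^2)$, it gives $\sum_{u\in(\Lambda')^*}e^{-\pi s^2|u|^2}\le3/2$. By Poisson summation, the function
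$$G(a)=\sum_{y\in a+\Lambda'}e^{-\pi|y|^2/s^2}$$
therefore varies by a factor of at most 3 on $V$.

Fix $a\in V$, and draw $Y$ from $a+\Lambda'$ with probabilities proportional to these terms. For $b\in V$, completing the square gives
$$\mathbb E\,e^{2\pi\langle b,Y\rangle/s^2}=e^{\pi|b|^2/s^2}\,\frac{G(a-b)}{G(a)}\le3e^{\pi|b|^2/s^2}.$$
Take for $b$ the projection onto $V$ of $\pm s\sqrt\kappa$ times the $i$-th unit vector. Markov's inequality yields $\Pr[|Y_i|\ge s\sqrt\kappa]\le6e^{-\pi\kappa}$. Since $6de^{-\pi\kappa}<1$, some $Y$ has $\|Y\|_\infty<s\sqrt\kappa$. This proves (b). ∎

The *pattern* of a node type is its column in $A_\kappa$. There are at most $(4g+1)^4$ patterns. We identify a set $H$ of patterns with the matrix having these columns. If $|H|\le\kappa g$, fix $V$ and $\Pi$ as in Lemma 4 for the lattice $\Lambda=\{z\in\mathbb Z^H:Hz=0\}$.

A *lifting* of a set of patterns assigns to each member $c$ a vector $z_c\in\mathbb Z^H$ with $Hz_c=c$. It is *good* if $|\Pi z_c|\le3\sqrt\kappa$ for all members $c$. The algorithm will never need to compute $V$.

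**Lemma 5:** *For each set $H$ of at most $\kappa g$ patterns, one can compute in time $2^{O(\kappa g)}$ a set $\mathcal D(H)$ of patterns and a list of liftings of $\mathcal D(H)$, at least one of which is good. Moreover, every set $P$ of patterns has a subset $H$ with $|H|=O(g)$ and $P\subseteq\mathcal D(H)$.*

**Proof:** Let $d=|H|$, and define
$$f_H(c)=\sum_{z\in\mathbb Z^H,\ Hz=c}2^{-|z|^2}.$$
Let $\tilde f_H(c)$ be the same sum restricted to $|z|^2\le4d+4$. Since $\sum_{j\in\mathbb Z}2^{-j^2/2}<4$, there are $2^{O(d)}$ such vectors $z$, and $0\le f_H-\tilde f_H\le2^{-2d-2}4^d=1/4$.

Let $\mathcal D(H)$ consist of the patterns $c$ with $\tilde f_H(c)\ge\tilde f_H(0)/4$. As $f_H(0)\ge1$, every pattern $c$ satisfies
$$f_H(c)\ge f_H(0)/2\ \Longrightarrow\ c\in\mathcal D(H)\ \Longrightarrow\ \tilde f_H(c)\ge f_H(0)/6.\tag{4}$$

For $c\in\mathcal D(H)$, draw $z_c$ from the terms of $\tilde f_H(c)$ with probability proportional to their weights. The integer solutions of $Hz=c$ with a given projection $\Pi z=u$ form a translate of $\Lambda\cap V$. By (F1), their total weight is at most $2^{-|u|^2}f_H(0)$. The possible values of $u$ form a translate of $\Pi\Lambda$. So (4), (F1) and Lemma 4(a) give
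$$\Pr\big[|\Pi z_c|^2>9\kappa\big]\le6\cdot2^{-9\kappa/2}\sum_u2^{-|u|^2/2}\le9g^{-9/2}.$$
By a union bound over the patterns, the lifting is good with positive probability.

The union bound needs no independence. We may therefore generate every $z_c$ from the same uniform number in $[0,1)$, by dividing $[0,1)$ for each $c$ into intervals of the required lengths. There are $2^{O(\kappa g)}$ breakpoints in all, so we can list every resulting lifting.

For the last assertion, start with $H=\emptyset$. While some $c\in P$ has $f_H(c)<f_H(0)/2$, add it to $H$. Such a $c$ is not already in $H$. Indeed, for $c\in H$ the solutions of $Hz=c$ are $\Lambda$ shifted by a unit vector, and pairing opposite lattice vectors gives $f_H(c)\ge f_H(0)/2$.

Put $Z=\sum_{j\in\mathbb Z}2^{-j^2}<3$. By (F1) and symmetry, each step satisfies
$$f_{H\cup\{c\}}(0)=\sum_j2^{-j^2}f_H(jc)\le(Z-\tfrac12)f_H(0).$$
After $d$ steps we thus have $f_H(0)/Z^d\le(5/6)^d$.

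Let $\xi$ have independent coordinates with $\Pr[\xi_i=j]=2^{-j^2}/Z$. By (F1), $f_H(0)/Z^d$ is the largest point probability of $H\xi$. Since $\mathbb E|\xi_i|<1$, we have $\|H\xi\|_1\le8d$ with probability at least $1/2$. Now (3) gives
$$(6/5)^d\le2\big(6(1+4d/g)\big)^{2g},$$
and hence $d=O(g)$. When the process stops, (4) gives $P\subseteq\mathcal D(H)$. ∎

### 3.3 A Mixed Integer Program

Like Jansen (2010), we use a relaxation with few integer variables. Take sets of patterns $H\subseteq E$ with $|E|\le\kappa g$, and a lifting of $\mathcal D(H)$. Put $F=\mathcal D(H)\setminus E$.

The variables are $x\ge0$ and $y_{ij}\ge0$, where $y_{ij}$ is the fraction of item $i$ that receives size $j\in\{1,\dots,B\}$. Write $h_j=\sum_iy_{ij}$, and let $N_c(x)$ be the sum of $x$ over the node types with pattern $c$. The constraints are
$$\sum_jy_{ij}=1\ \text{ for all }i,\qquad\sum_jjh_j\le KB,\tag{5}$$
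$$A_\kappa x=b_\kappa(h),\qquad\|A_kx-b_k(h)\|_1\le64\rho2^k\ \text{ at all levels},\tag{6}$$
$$N_c(x)\ge\rho\ \ (c\in H),\qquad N_c(x)=0\ \ (c\notin E\cup F),\tag{7}$$
$$N_c(x)\in\mathbb Z\ \ (c\in E),\qquad\sum_{c\in F}N_c(x)z_c\in\mathbb Z^H.\tag{8}$$
We minimize $\lambda(y)=\big(\sum_{i,j}|w_i-j|^py_{ij}\big)^{1/p}$. For $p=\infty$, this means $\max\{|w_i-j|:y_{ij}>0\}$.

A mixed integer linear program with $d$ integer variables can be solved deterministically in $d^{O(d)}$ times polynomial time (Lenstra, 1983; Kannan, 1987; Dadush, 2012). Only (8) requires integer variables, and it requires at most $2\kappa g$ of them. Our program therefore takes time $2^{O(\kappa^2g)}|I|^{O(1)}$.

For $p=\infty$, we try the at most $nB$ possible objective values. For nonintegral $p$, we round the coefficients $|w_i-j|^p$ up by at most $\varepsilon^p/n$, both here and when comparing solutions. This costs $O(\varepsilon)$.

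**Lemma 6:** *Suppose the lifting is good and $(x,y)$ satisfies (5)–(8). In time $2^{O(\kappa^2g)}|I|^{O(1)}$ one can find an integer $\hat x\ge0$ with $A_\kappa\hat x=A_\kappa x$ and $\|A_k(\hat x-x)\|_1=O(\kappa\rho2^k)$ at all levels.*

**Proof:** We first round level by level, in the manner of Karmarkar and Karp (1982). For $k=m,\dots,\kappa$, repeat the following while more than $2\kappa g+2^{k+1}$ entries are fractional. Choose a nonzero direction, supported on the fractional entries, that preserves $A_kx$ and the linear forms in (8). Move along it until another entry becomes integral. The resulting vector $x'$ satisfies (7), (8) and $A_\kappa x'=A_\kappa x$. It has at most $4\kappa g$ fractional entries.

Next, round each of these entries up or down to obtain $x''$. For $c\in E$, the number $N_c(x')$ is an integer, so we can round the entries of pattern $c$ without changing it. For the entries with patterns in $F$, apply (F3) to their vectors $\Pi z_c$. Then
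$$u=\sum_{c\in F}\big(N_c(x')-N_c(x'')\big)z_c$$
satisfies $\|\Pi u\|_\infty=O(\kappa)$. By (8), $u$ is integral. Also $Hu=A_\kappa(x'-x'')$.

Apply Lemma 4(b) to $u-\Pi u\in V$, and subtract the resulting lattice vector from $u$. This gives an integer vector $u'$ with $Hu'=Hu$ and $\|u'\|_\infty=O(\kappa^{5/2})$. Since $\kappa$ is large, we have shown that some rounding $x''$ and some $u'\in\mathbb Z^H$ satisfy
$$N_c(x'')\ge\rho\ \ (c\in H),\qquad\|u'\|_\infty\le\rho,\qquad Hu'=A_\kappa(x'-x'').$$
We find such a pair by trying all of the at most $2^{4\kappa g}(2\rho+1)^{\kappa g}$ candidates.

For each $c\in H$, add $u'_c$ nodes of pattern $c$ to $x''$ if $u'_c\ge0$, and otherwise delete $-u'_c$ such nodes. Enough nodes are present because $N_c(x'')\ge\rho$. The result $\hat x$ satisfies $A_\kappa\hat x=A_\kappa x$.

The image under $A_k$ is unchanged through stage $k$. Afterwards at most $2\kappa g+2^{k+1}$ entries move within their unit intervals, and at most $\rho\kappa g$ nodes are added or deleted. Since the columns have $L_1$-norm at most 4, the bound follows. ∎

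**Lemma 7:** *From $(x,y)$ satisfying (5)–(8), one can compute in polynomial time a vector $v\in\{1,\dots,B\}^n$ with $\sum_iv_i\le KB$ and $\|w-v\|_p\le\lambda(y)+g^{-1/q}B$. Its histogram $\hat h$ satisfies $b_\kappa(\hat h)=b_\kappa(h)$ and $\|b_k(\hat h)-b_k(h)\|_1\le2^k$ at all levels.*

**Proof:** Order the items so that $w_1\le\dots\le w_n$, and put $\Phi(j)=h_1+\dots+h_j$. The vector
$$b_\kappa(h)=A_\kappa x=\sum_{c\in E}N_c(x)c+H\sum_{c\in F}N_c(x)z_c$$
is integral. Hence $\Phi$ is integral at the last integer of each $\kappa$-cell.

For $0\le u<n$, let $Q(u)=\min\{j:\Phi(j)>u\}$, and set $v_i=Q(i-1)$. Exactly $\lceil\Phi(j)\rceil$ entries of $v$ are at most $j$, which proves the assertions on $\hat h$. Moreover,
$$\sum_iv_i\le\int_0^nQ(u)\,du=\sum_jjh_j\le KB.$$

For $0\le\theta<1$, let $v_i^\theta=Q(i-1+\theta)$. The matrix $y$ is a transport plan from the sizes $w_i$ to $h$. On the line, the monotone plan minimizes every convex cost of the displacement. So for finite $p$,
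$$\int_0^1\|w-v^\theta\|_p^p\,d\theta\le\lambda(y)^p,$$
and some $\theta$ has $\|w-v^\theta\|_p\le\lambda(y)$. There are only finitely many vectors $v^\theta$, so letting $p\to\infty$ gives the same conclusion for $p=\infty$.

We have $v_i\le v_i^\theta\le v_{i+1}$, where $v_{n+1}=B$. Thus $\|v^\theta-v\|_1\le B$. By the integrality of $\Phi$ noted above, $v_i$ and $v_i^\theta$ lie in the same $\kappa$-cell, so $\|v^\theta-v\|_\infty\le B/g$. Consequently
$$\|v^\theta-v\|_p\le B^{1/p}(B/g)^{1/q}=g^{-1/q}B,$$
and the triangle inequality completes the proof. ∎

### 3.4 The Approximation Scheme

The complete algorithm is as follows.

1. Scale the instance, and choose the least sufficiently large $\kappa$ with $\kappa^52^{-\kappa/q}\le\varepsilon$.
2. For all sets of patterns $H\subseteq E$ with $|E|\le\kappa g$, and every lifting listed by Lemma 5:
   - 2-1: Solve the program (5)–(8). Skip this choice if it is infeasible.
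   - 2-2: Compute $\hat x$ as in Lemma 6. Skip this choice if no pair $(x'',u')$ exists.
   - 2-3: Compute $v$ by Lemma 7, and apply Lemma 2(b) to $v$ and $\hat x$.
3. Undo the scaling on the best solution found, and return it.

**Proposition 2:** *Let $p>1$ be a fixed rational number or $p=\infty$, and let $1/p+1/q=1$. Given a feasible instance of IBPN and a rational $\varepsilon\in(0,1/2]$, a deterministic algorithm finds a solution of value at most $\beta+\varepsilon B$, together with a packing, in time*
$$2^{O(\varepsilon^{-q}\log^{5q+2}(1/\varepsilon))}\,|I|^{O(1)}.$$

**Proof:** Take an optimal solution, and let $y$ be its 0–1 assignment of sizes to items. Let $x$ be given by Lemma 2(a), and let $x^*=x^0+\rho x^1$ be given by Lemma 3.

Apply the last assertion of Lemma 5 to the set $P$ of patterns occurring in $x^1$. This gives $H\subseteq P\subseteq\mathcal D(H)$. Let $E$ consist of $H$ and the patterns occurring in $x^0$. Then $|E|=O(g\log\rho)$, which is at most $\kappa g$ for large $\kappa$.

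For these sets and any lifting, $(x^*,y)$ satisfies (5)–(8), and $\lambda(y)=\beta$. Consider the iteration that uses these sets and a good lifting. By Lemma 6, Step 2-2 succeeds. By (6) and Lemmas 6 and 7, the hypotheses of Lemma 2(b) hold with $\mu=O(\kappa\rho)=O(\kappa^4)$. The resulting solution has value at most
$$\beta+O(\varepsilon)+g^{-1/q}B+O(\kappa^5g^{-1/q}B)=\beta+O(\varepsilon B).$$
Running the algorithm with $\varepsilon$ divided by a suitable constant gives the stated guarantee.

There are $2^{O(\kappa^2g)}$ iterations, each taking time $2^{O(\kappa^2g)}|I|^{O(1)}$. Finally, $\kappa=O(\log(1/\varepsilon))$ and $g=O(\varepsilon^{-q}\log^{5q}(1/\varepsilon))$. ∎

**Proposition 3:** *For $p$ as in Proposition 2, IBPN has a polynomial-time algorithm with error $O\big(B(\log\log n)^7/(\log n)^{1/q}\big)$. Under ETH, the exponent $1/q$ cannot be increased.*

**Proof:** For large $n$, apply Proposition 2 with $\varepsilon=\Theta((\log\log n)^7/(\log n)^{1/q})$. Since $7q\ge5q+2$, the exponent in the running time is $O(\log n)$. The second assertion follows from Proposition 1(c). ∎

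## 4. CONCLUSIONS

For fixed rational $p>1$ and for $p=\infty$, the total error in IBPN can be made an arbitrarily small fraction of one bin. Under ETH, the dependence of the running time on that fraction is $2^{\varepsilon^{-q\pm o(1)}}$.

The scheme does not cover $p=1$, where the series (2) diverges. Under ETH, Proposition 1(b) shows that any scheme for this norm must depend more steeply on $\varepsilon$. We leave open whether one exists. It would also be interesting to replace $\varepsilon B$ by $\varepsilon\max_iw_i$ when all items are small.
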